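\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\bm{\mathcal{A}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{The Cost of Noise for Globally Stable Learners}
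\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blondal, Gao, Hatami, and Hatami (2025) turned realizable globally stable learners into agnostic ones by a simple device: run the learner unchanged, and count only the runs in which no example is noisy. With $n$ examples and class error $\gamma$, this multiplies the stability parameter by $(1-\gamma)^n$. The argument applies equally to total, partial, and multiclass concept classes. In this paper, we determine how far it can be improved.

First, we prove that the factor $(1-\gamma)^n$ is optimal, including its leading constant. For every $n$ and every $\gamma<1/2$, there are partial classes of Littlestone dimension one on which no learner, with any number of examples, beats it by more than a factor arbitrarily close to $1$. The factor is also optimal for total multiclass classes.

Second, we find the best dependence on the excess error $\epsilon$, up to an additive $2$ in the exponent. Every partial class with a weak stable learner on $n$ examples has agnostic stability $\widetilde{\Omega}(\epsilon^{n+2})$, and no exponent below $n$ is possible, even in Littlestone dimension one. In particular, the bound $\epsilon^{O(\VCdim)}$ of Hopkins and Moran (2025) does not extend to partial classes.

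Finally, at constant noise and constant accuracy, the optimal list size can be exponentially larger than in the realizable case for partial classes, and quadratically larger for total binary classes.
\end{abstract}

\section{Introduction}

We work in the PAC model of binary classification, allowing \emph{partial} concepts as in~\cite{AHHM21}. The domain $X$ is finite or countable, a \emph{concept class} is a nonempty set $\cH\subseteq\set{0,1,\star}^X$, and the class is \emph{total} if the value $\star$ (``undefined'') never occurs. For a distribution $\cD$ on the set of \emph{examples} $X\times\set{0,1}$, the \emph{population loss} of $c$ and the \emph{class error} of $\cH$ are
\[
\cL_\cD(c)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[c(\bm x)\ne\bm y]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{c\in\cH}\cL_\cD(c).
\]
Thus $\star$ always counts as a mistake. We call $\cD$ \emph{realizable} if $\cL_\cD(\cH)=0$. A \emph{learning rule} $\cA$ is a randomized map from finite samples to \emph{hypotheses} $h\in\set{0,1}^X$, which need not belong to $\cH$. Random variables are written in boldface, and $[n]=\set{1,\dots,n}$.

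\paragraph{Global stability and list replicability.}
A learner is globally stable, in the sense of Bun, Livni, and Moran~\cite{BLM20}, if on each distribution it returns one particular accurate hypothesis with noticeable probability. We need notation that keeps track of all the parameters.

\begin{definition}[Stability, \cite{BLM20,CCMY24}]
Let $\gamma\in[0,1]$ and $\epsilon\ge0$. We write $\rho^\gamma_n(\cH,\epsilon)$ for the supremum of all $\rho$ for which some learning rule $\cA$ has the following property. For every $\cD$ with $\cL_\cD(\cH)\le\gamma$, there is a hypothesis $h$ with
\[
\cL_\cD(h)\le\cL_\cD(\cH)+\epsilon
\qquad\text{and}\qquad
\Pr_{\bm S\sim\cD^n}[\cA(\bm S)=h]\ge\rho .
\]
When the sample size is unrestricted, we write $\rho^\gamma(\cH,\epsilon)\coloneqq\sup_n\rho^\gamma_n(\cH,\epsilon)$.
\end{definition}

The realizable case is $\gamma=0$ and the agnostic case is $\gamma=1$. The class is \emph{globally stable} if $\inf_{\epsilon>0}\rho^0(\cH,\epsilon)>0$. A related requirement is \emph{$L$-list replicability}~\cite{CMY23,DPVV23}: with probability arbitrarily close to $1$, the output lies in a list of $L$ accurate hypotheses that depends on $\cD$. Up to a change in the accuracy, the optimal list size is the reciprocal of the optimal stability~\cite{CMY23,BGHH25}, so our results can be read in either language.

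\paragraph{From realizable to agnostic stability.}
Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} proved that $\rho^1(\cH,\epsilon)\to0$ as $\epsilon\to0$ for every infinite total class, and asked when it is at least positive for each $\epsilon$. Blondal, Gao, Hatami, and Hatami~\cite{BGHH25}, and independently Hopkins and Moran~\cite{HM25}, showed that this happens exactly when the Littlestone dimension is finite. The positive direction in~\cite{BGHH25} rests on the following inequality, which we state for finite classes so that the class error is attained.

\begin{proposition}[{\cite[proof of Lemma 4.2]{BGHH25}}]
For every finite class $\cH$ and every $\gamma<1$,
\begin{equation}\label{eq:clean}
\rho^\gamma_n(\cH,\epsilon)\ \ge\ (1-\gamma)^n\,\rho^0_n(\cH,\epsilon).
\end{equation}
\end{proposition}

Indeed, let $c$ be an optimal concept, and let $\cD'$ be $\cD$ conditioned on $c$ being correct. With probability at least $(1-\gamma)^n$ the whole sample comes from the realizable distribution $\cD'$, and every $h$ satisfies $\cL_\cD(h)\le\cL_\cD(c)+\cL_{\cD'}(h)$. Although~\cite{BGHH25} treats total binary classes, this argument uses neither totality nor the number of labels.

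Applied to the learner of~\cite{BLM20}, which takes $O_d(1/\epsilon)$ examples in Littlestone dimension $d$, the argument gives agnostic stability $2^{-O_d(1/\epsilon)}$. Hopkins and Moran~\cite[Theorem 6.1]{HM25} obtained the much better bound
\begin{equation}\label{eq:HM}
\rho^1(\cH,\epsilon)\ \ge\ 2^{-\mathrm{poly}(d)}\,\epsilon^{O(\VCdim(\cH))}
\end{equation}
for total binary classes, by a reduction that enumerates the labellings of a sample. This suggests that~\eqref{eq:clean} is merely a first attempt. The learner behind it never tests its output, and it makes no use of the additional examples that an agnostic learner is free to draw.

\paragraph{Dependence on the class error.}
Our main theorem shows that, as a general reduction, \eqref{eq:clean} cannot be improved at all.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge1$, $\gamma\in(0,1/2)$, and $\eta\in(0,1)$. There are a finite partial class $\cH$ with $\ldim(\cH)\le1$ and a number $\rho=\Omega(\eta^3/n^2)$ such that
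\begin{itemize}
\item[(i)] $\rho^0_n(\cH,0)\ge\rho$;
\item[(ii)] $\rho^\gamma(\cH,\epsilon)\le(1+\eta)(1-\gamma)^n\rho$ for every $0\le\epsilon<1/2-\gamma$.
\end{itemize}
\end{theorem}

The learner in (i) has zero loss and uses only $n$ examples. The bound in (ii) applies to learners with any number of examples that only have to beat random guessing. The restriction $\gamma<1/2$ is natural, since one of the two constant hypotheses always has loss at most $1/2$. Remark~\ref{rem:multi} transfers the theorem to total multiclass classes.

Partial classes with bounded Littlestone dimension and large list size were already known from large-margin halfspaces~\cite{BHH25}. Those classes are hard in the realizable case, so they do not measure the cost of noise. The task in Theorem~\ref{thm:main} is to remove the topological obstruction from the realizable distributions while keeping it within distance $\gamma$ of them.

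\paragraph{Dependence on the excess error.}
Next we fix the class and let $\epsilon\to0$. Here the exponential loss in $1/\epsilon$ can always be avoided. What remains is a polynomial whose degree is governed by the number of examples needed for \emph{weak} stable learning.

\begin{theorem}\label{thm:exponent}
Let $n\ge1$.
\begin{itemize}
\item[(i)] For every $\eta\in(0,1)$, there is a globally stable partial class $\cH$ with $\ldim(\cH)\le1$ and $\rho^0_n(\cH,1/4)>0$ such that $\rho^1(\cH,\epsilon)\le(4\epsilon)^{n-\eta}$ for all sufficiently small $\epsilon>0$.
\item[(ii)] Every partial class $\cH$ with $\rho^0_n(\cH,1/4)>0$ satisfies $\rho^1(\cH,\epsilon)=\Omega\bigl(\epsilon^{n+2}/\log^6(1/\epsilon)\bigr)$ as $\epsilon\to0$. The constant depends only on $n$ and $\rho^0_n(\cH,1/4)$.
\end{itemize}
\end{theorem}

By (i), neither the VC dimension nor the Littlestone dimension controls the exponent for globally stable partial classes, in contrast to~\eqref{eq:HM}. To our knowledge, (ii) is the first polynomial bound at this level of generality.

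\paragraph{Realizable versus noisy list sizes.}
Our last theorem compares the two settings when neither learner has a restriction on its sample size. The separations for infinite classes in~\cite{CCMY24,BGHH25} require $\epsilon\to0$, whereas the following hold at constant accuracy.

\begin{theorem}\label{thm:gap}
Fix $\gamma\in(0,1/2)$, and let $k$ be a sufficiently large power of two.
\begin{itemize}
\item[(i)] There is a finite partial class $\cH$ with $\rho^0(\cH,\epsilon)\ge\frac1{4k}$ and $\rho^\gamma(\cH,\epsilon)\le e^{-\gamma k/6}$ for all $\epsilon\in(0,\frac12-\gamma)$.
\item[(ii)] There is a finite total class $\cH$ with $\rho^0(\cH,\epsilon)=\Omega_\gamma(1/k)$ and $\rho^\gamma(\cH,\epsilon)\le2/k^2$ for all $\epsilon\in(0,\frac12-\gamma)$.
\end{itemize}
\end{theorem}

Thus, even for total binary classes, the factor in~\eqref{eq:clean} cannot be replaced by a positive function of $\gamma$ and $\epsilon$ alone. We do not determine the optimal factor for total binary classes, nor the exact exponent between $n$ and $n+2$ in Theorem~\ref{thm:exponent}.

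\subsection{Preliminaries: Littlestone Dimension and Local Borsuk--Ulam}

A concept $c$ is \emph{consistent} with an example $(x,y)$ if $c(x)=y$. Consider a complete binary tree whose internal nodes are labelled by points of $X$, and whose two edges below each internal node are labelled $0$ and $1$. It is \emph{shattered} by $\cH$ if, for each root-to-leaf path, some concept is consistent with all the examples on the path. The \emph{Littlestone dimension} $\ldim(\cH)$ is the largest depth of a shattered tree, and it is at least the VC dimension.

A set $U$ is \emph{antipodal-free} if $U\cap(-U)=\emptyset$. The \emph{overlap} of a cover is the largest number of its members that share a point. Using radial projection, we identify the sphere $\bbS^d$ with the boundary of any origin-symmetric convex polytope of dimension $d+1$.

\begin{theorem}[{\cite[Theorem A]{CCMY24}}]\label{thm:localBU}
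Let $d\ge1$. The minimum overlap of a finite cover of $\bbS^d$ by antipodal-free open sets is exactly $\lceil(d+3)/2\rceil$.
\end{theorem}

We call $(\cD_\theta)_{\theta\in\bbS^d}$ a \emph{$d$-sphere of distributions} if $\theta\mapsto\cD_\theta$ is continuous in total variation and $\cD_{-\theta}$ is obtained from $\cD_\theta$ by flipping the labels. The next lemma is the way Theorem~\ref{thm:localBU} is applied in~\cite{CCMY24}.

\begin{lemma}\label{lem:sphere}
Let $(\cD_\theta)$ be a $d$-sphere of distributions, with $d\ge1$ and $\cL_{\cD_\theta}(\cH)\le\gamma$ for all $\theta$. If $\gamma+\epsilon<1/2$, then $\rho^\gamma(\cH,\epsilon)\le1/\lceil(d+3)/2\rceil$.
\end{lemma}

\begin{proof}
Let $0<\rho<\rho^\gamma(\cH,\epsilon)$. For a suitable rule $\cA$ and sample size $N$, the open sets
\[
U_h\coloneqq\Bigl\{\theta:\ \cL_{\cD_\theta}(h)<\tfrac12\ \text{ and }\Pr_{\bm S\sim\cD_\theta^N}[\cA(\bm S)=h]>\rho\Bigr\}
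\]
cover $\bbS^d$. They are antipodal-free because $\cL_{\cD_\theta}(h)+\cL_{\cD_{-\theta}}(h)\ge1$, and each point lies in fewer than $1/\rho$ of them. Apply Theorem~\ref{thm:localBU} to a finite subcover.
\end{proof}

\section{Theorem~\ref{thm:main}: Waiting for a clean sample is optimal}\label{sec:main}

We begin with an overview. We triangulate a sphere and cover it by antipodal-free cells in $m$ colours. Each distribution of interest lives on one simplex, and naming any cell that contains this simplex gives zero loss. A single example narrows the choice to one cell of each colour, and Lemma~\ref{lem:sphere} will show that stability above $1/m$ is impossible under noise.

To make the realizable case easy, we attach a \emph{mark} to every example, and let the concepts of each colour accept only a $1-\gamma$ fraction of the marks. In realizable data the marks are evidence about the colour, and each example eliminates a $\gamma$ fraction of the candidates. Uniformly random marks carry no such evidence, yet they raise the class error only to $\gamma$.

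The difficulty is that the evidence must be present in \emph{every} realizable distribution, and the triangulation has too many vertices for a union bound. We therefore let the accepted marks depend on a vertex only through its rank in a barycentric subdivision. There are few ranks, and they are distinct on each simplex.

\begin{lemma}[Cells and ranks]\label{lem:cells}
For every $m\ge2$, there is a finite origin-symmetric triangulation of $\bbS^{2m-3}$ with vertex set $V$, a map $\rk:V\to[2m]$, and a family of subsets of $V$, called \emph{cells} and coloured by $[m]$, with the following properties. Here simplices are identified with their vertex sets.
\begin{itemize}
\item[(a)] Every cell is antipodal-free, and cells of the same colour are disjoint.
\item[(b)] Every simplex is contained in a cell, and $\rk$ is injective on every simplex.
\item[(c)] For every $v\in V$, the union $\St(v)$ of the simplices containing $v$ is antipodal-free.
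\end{itemize}
\end{lemma}

\begin{proof}
View the sphere as the boundary of the cross-polytope, with the $\ell_1$ metric. Theorem~\ref{thm:localBU} provides an antipodal-free open cover $U_1,\dots,U_N$ of overlap $m$. We refine it to a coloured cover in the standard way from dimension theory (compare~\cite{Ost65}). Let $\phi_t(\theta)$ be the distance from $\theta$ to the complement of $U_t$. For $I\subseteq[N]$ with $1\le|I|\le m$, define the open set
\[
O_I\coloneqq\Bigl\{\theta:\ \min_{t\in I}\phi_t(\theta)>\max_{t\notin I}\phi_t(\theta)\Bigr\},
\]
where an empty maximum is $0$. It is antipodal-free, as $O_I\subseteq U_t$ for $t\in I$. Each $\theta$ lies in $O_I$ for $I=\set{t:\theta\in U_t}$. If $I\ne J$ and $|I|=|J|$, then $O_I\cap O_J=\emptyset$, as one sees by comparing $\phi_t$ and $\phi_{t'}$ for $t\in I\setminus J$ and $t'\in J\setminus I$.

Apply barycentric subdivision, at least once, until the diameter of every simplex is less than $1$ and less than a Lebesgue number of the cover $(O_I)$. The cells are the sets $O_I\cap V$, with colour $|I|$. Each vertex $v$ is the barycentre of a face of the previous subdivision, and we let $\rk(v)$ be the number of vertices of that face. This gives (a) and (b). Any two vertices of $\St(v)$ are at distance less than $2$, which gives (c).
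\end{proof}

\begin{lemma}[Accepted marks]\label{lem:marks}
Let $m,n,q$ be positive integers, $p\in\set{1/q,2/q,\dots,1}$, and $s\ge1$. Suppose
\begin{equation}\label{eq:union}
(2mq)^n\,\Pr[\Bin(m,p^n)>s]<1.
\end{equation}
Then there are sets $A_{i,a}\subseteq[q]$ of size $pq$, for $i\in[m]$ and $a\in[2m]$, with the following property. For all distinct $a_1,\dots,a_n\in[2m]$ and all $j_1,\dots,j_n\in[q]$, at most $s$ indices $i$ satisfy $j_t\in A_{i,a_t}$ for every $t\in[n]$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. For fixed $(a_t,j_t)_{t\in[n]}$, the number of such indices has distribution $\Bin(m,p^n)$. Take a union bound.
\end{proof}

\paragraph{The class.}
Fix parameters satisfying~\eqref{eq:union} with $m\ge2$, and take the objects supplied by the two lemmas. The domain is $X\coloneqq V\times[q]$. We say that the two examples
\[
((v,j),1)\qquad\text{and}\qquad((-v,j),0)
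\]
have \emph{base} $v$ and \emph{mark} $j$. Every example has a unique base and mark. For each simplex $\sigma$ and each colour $i$ such that some cell of colour $i$ contains $\sigma$, define $c_{\sigma,i}$ by
\[
c_{\sigma,i}(v,j)\coloneqq1\quad\text{and}\quad c_{\sigma,i}(-v,j)\coloneqq0
\qquad\text{for }v\in\sigma\text{ and }j\in A_{i,\rk(v)},
\]
with value $\star$ elsewhere. This is well defined because $\sigma$ is antipodal-free. Let $\cH$ consist of these concepts. Note that $c_{\sigma,i}$ is consistent with an example of base $v$ and mark $j$ exactly when $v\in\sigma$ and $j\in A_{i,\rk(v)}$.

We have $\ldim(\cH)\le1$. Otherwise there would be an example $z$, say with base $v$, and a point $(u,j)$ such that each of $((u,j),0)$ and $((u,j),1)$ shares a consistent concept with $z$. Then both $u$ and $-u$ would lie in $\St(v)$, contrary to Lemma~\ref{lem:cells}(c).

\paragraph{The noisy distributions.}
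Let $(\theta_v)_{v\in V}$ be the barycentric coordinates of $\theta\in\bbS^{2m-3}$ in the triangulation. To sample from $\cD_\theta$, choose the base $v$ with probability $\theta_v$, and independently choose a uniform mark and a uniform label. Since the triangulation is symmetric, this is a $(2m-3)$-sphere of distributions. If $\sigma$ is the support of $(\theta_v)$, then some $c_{\sigma,i}$ exists by Lemma~\ref{lem:cells}(b), and its loss on $\cD_\theta$ is $1-p$. Hence Lemma~\ref{lem:sphere} gives
\begin{equation}\label{eq:noisy}
\rho^\gamma(\cH,\epsilon)\le\frac1m\qquad\text{whenever }1-p\le\gamma\text{ and }\gamma+\epsilon<\frac12 .
\end{equation}

\paragraph{The realizable learner.}
For an antipodal-free $W\subseteq V$, let $h_W(v,j)=1$ if $v\in W$, and $h_W(v,j)=0$ otherwise. This hypothesis is correct on every example whose base lies in $W$.

Let $\beta\in(0,1)$. On a sample with bases $v_1,\dots,v_N$ and marks $j_1,\dots,j_N$, the rule $\cA_\beta$ acts as follows.
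\begin{enumerate}
\item With probability $\beta$, output $h_{\St(v_1)}$.
\item Otherwise, say that a colour $i$ \emph{survives} if $v_1$ lies in a cell of colour $i$ and $j_t\in A_{i,\rk(v_t)}$ for all $t\in[N]$. Choose a surviving colour uniformly, and output $h_W$ for the unique cell $W$ of that colour containing $v_1$. If no colour survives, output anything.
\end{enumerate}

\begin{lemma}\label{lem:decode}
Suppose $\cL_\cD(c_{\sigma,i})=0$. Let $\alpha$ be the largest probability of a single base under $\cD$, and let $\pi$ be the probability that $\bm S\sim\cD^N$ has at least $n$ distinct bases. There is an antipodal-free set $W\supseteq\sigma$ such that
\[
\Pr_{\bm S\sim\cD^N}[\cA_\beta(\bm S)=h_W]\ \ge\ \max\Bigl\{\beta\alpha,\ \frac{(1-\beta)\pi}{s}\Bigr\}.
\]
In particular, $\cL_\cD(h_W)=0$.
\end{lemma}

\begin{proof}
All bases lie in $\sigma$. If the base $v$ has probability $\alpha$, then $\St(v)\supseteq\sigma$, and Step~1 outputs $h_{\St(v)}$ with probability at least $\beta\alpha$.

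For the other bound, let $W$ be the cell of colour $i$ containing $\sigma$. The colour $i$ always survives, and choosing it in Step~2 produces $h_W$. If the sample has $n$ distinct bases, their ranks are distinct by Lemma~\ref{lem:cells}(b), so at most $s$ colours survive by Lemma~\ref{lem:marks}.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\beta\coloneqq\frac\eta{10},\qquad
q\coloneqq\Bigl\lceil\frac{2n}\beta\Bigr\rceil,\qquad
p\coloneqq\frac{\lceil(1-\gamma)q\rceil}{q},\qquad
m\coloneqq\Bigl\lceil\frac{50n^2}{\beta^3p^n}\Bigr\rceil,\qquad
s\coloneqq(1+\beta)mp^n .
\]
Since $1-\gamma>1/2$, we have $1-\gamma\le p\le(1-\gamma)(1+\beta/n)$. In particular $p>1/2$, so
\[
2mq\le600\cdot2^nn^3\beta^{-4}\le e^{15n/\beta}.
\]
On the other hand, the Chernoff bound gives
\[
\Pr[\Bin(m,p^n)>s]\le e^{-\beta^2mp^n/3}\le e^{-16n^2/\beta}.
\]
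Thus~\eqref{eq:union} holds. Let $\cH$ be the resulting class and put $\rho\coloneqq(1-\beta)^2/s$. As $mp^n\le50n^2/\beta^3+1$, we have $\rho=\Omega(\eta^3/n^2)$.

For (i), apply Lemma~\ref{lem:decode} with $N=n$. If $\alpha\ge\beta/n^2$, then $\beta\alpha\ge\beta^2/n^2\ge1/s\ge\rho$. Otherwise $\pi\ge1-\binom n2\alpha\ge1-\beta$, and so $(1-\beta)\pi/s\ge\rho$.

For (ii), \eqref{eq:noisy} gives
\[
\rho^\gamma(\cH,\epsilon)\le\frac1m=\frac{1+\beta}{(1-\beta)^2}\,p^n\rho
\le\frac{(1+\beta)e^\beta}{(1-\beta)^2}\,(1-\gamma)^n\rho .
\]
The last fraction is at most $e^{5\beta}=e^{\eta/2}\le1+\eta$.
\end{proof}

\begin{remark}[Total multiclass classes]\label{rem:multi}
As in~\cite{Pab24}, replace every $\star$ in each concept $c$ by a new label that only $c$ uses. This yields a finite total multiclass class $\overline\cH$. The proof of (ii) is unchanged, because Lemma~\ref{lem:sphere} holds for hypotheses with any label set.

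In the realizable case, output the concept named by a new label if the sample contains one, and run $\cA_\beta$ otherwise. If the new label has probability at least $1/s$, the target is returned with probability at least $1/s\ge\rho$. If not, the sample avoids it with probability at least $1-n/s\ge1-\eta$. Applying (i) to the distribution conditioned on a binary label, some hypothesis of loss at most $1/s\le\eta$ is then returned with probability at least $(1-\eta)\rho$. Hence $\rho^0_n(\overline\cH,\eta)\ge(1-\eta)\rho$. Letting $\eta\to0$ shows that~\eqref{eq:clean} is optimal for total multiclass classes at every $\epsilon\in(0,1/2-\gamma)$.
\end{remark}

\section{Theorem~\ref{thm:exponent}~(i): Large exponents in Littlestone dimension one}

We would like each colour to accept only about an $\epsilon$ fraction of the marks, so that $n$ examples distinguish about $\epsilon^{-n}$ colours. In the class of Section~\ref{sec:main}, this would push the class error above $1/2$. We avoid the problem by restricting the marks of positive examples only.

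\begin{proof}[Proof of Theorem~\ref{thm:exponent}~(i)]
Let $s\coloneqq\lceil5n^2/\eta\rceil$. For each integer $q$ with $q^\eta\ge4$, put $p\coloneqq1/q$ and $m\coloneqq\lceil q^{n-\eta}\rceil\ge2$. Then
\[
(2mq)^n\le q^{n(n+1)}\le q^{2n^2}
\qquad\text{and}\qquad
\Pr[\Bin(m,p^n)>s]\le(mp^n)^s\le q^{-\eta s/2}\le q^{-5n^2/2},
\]
so~\eqref{eq:union} holds. Take the class of Section~\ref{sec:main} with these parameters, and extend each $c_{\sigma,i}$ to a concept $c'_{\sigma,i}$ by setting
\[
c'_{\sigma,i}(-v,j)\coloneqq0\qquad\text{for all }v\in\sigma\text{ and all }j\in[q].
\]
Call the result \emph{block $q$}. Place the blocks on disjoint domains, extend each concept by $\star$ and each $h_W$ by $0$ outside its block, and let $\cH$ be the union of the blocks. The examples consistent with $c'_{\sigma,i}$ still have their bases in $\sigma$, so $\ldim(\cH)\le1$ as before.

In block $q$, each distribution $\cD_\theta$ has class error at most $\frac12-\frac1{2q}$. Indeed, a suitable $c'_{\sigma,i}$ is correct on all its negative examples and on a $1/q$ fraction of its positive examples. For small $\epsilon$, take $q=\lfloor1/(3\epsilon)\rfloor\ge1/(4\epsilon)$. Lemma~\ref{lem:sphere} with $\gamma=\frac12-\frac1{2q}$ gives
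\[
\rho^1(\cH,\epsilon)\le\rho^\gamma(\cH,\epsilon)\le\frac1m\le(4\epsilon)^{n-\eta}.
\]

For the realizable case, consider the following rule on $N\ge n$ examples. With probability $1/2$, output the all-$0$ hypothesis. Otherwise, run the rule $\cA_{1/2}$ of the relevant block on the first $n$ positive examples, with an arbitrary output if there are too few or they lie in different blocks.

Let $\cD$ be realizable. All concepts of loss below $1/2$ belong to a single finite block, so some $c'_{\sigma,i}$ has loss zero. If positive examples have probability at most $\epsilon$, then the all-$0$ hypothesis has loss at most $\epsilon$, and it is returned with probability at least $1/2$.

Otherwise, let $\cD^+$ be $\cD$ conditioned on the label $1$. We have $\cL_{\cD^+}(c_{\sigma,i})=0$, so Lemma~\ref{lem:decode} applies to $n$ examples from $\cD^+$. Either $\alpha\ge1/n^2$ or $\pi\ge1/2$. In both cases, $\cA_{1/2}$ returns some fixed $h_W$ with $W\supseteq\sigma$ with probability at least $1/(4s)$. This $h_W$ has zero loss on $\cD$ as well, because all bases under $\cD$ lie in $\sigma$.

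For $N=n$ and $\epsilon=1/4$, the sample has $n$ positive examples with probability at least $4^{-n}$. Therefore $\rho^0_n(\cH,1/4)\ge4^{-n}/(8s)$. For general $\epsilon>0$ and $N=\lceil2n/\epsilon\rceil$, it has at least $n$ positive examples with probability at least $1/2$, by Markov's inequality for the waiting time. Therefore $\rho^0(\cH,\epsilon)\ge1/(16s)$, and $\cH$ is globally stable.
\end{proof}

\section{Theorem~\ref{thm:exponent}~(ii): Polynomial stability from weak stability}

Fix $\rho>0$ and a rule $\cA$ on $n$ examples which, on every realizable distribution, returns some hypothesis of loss at most $1/4$ with probability at least $\rho$. Given $\epsilon\in(0,1)$, put
\[
\delta\coloneqq\frac\epsilon5,\qquad\tau\coloneqq\rho\delta^n,\qquad M\coloneqq\Bigl\lfloor\frac2\tau\Bigr\rfloor,
\]
and let $T$ be the least odd integer with $T\ge8\ln(1/\delta)$. For an arbitrary distribution $\cD$ and $t>0$, define
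\[
P(g)\coloneqq\Pr_{\bm S\sim\cD^n}[\cA(\bm S)=g]
\qquad\text{and}\qquad
G_t\coloneqq\set{g:P(g)\ge t}.
\]
Note that $|G_{\tau/2}|\le M$.

Like the reductions of~\cite{BGH23,HM25}, ours works with the frequent outputs of a realizable learner. We first show that a short majority vote over $G_\tau$ is nearly optimal, by the minimax proof of the hard-core lemma~\cite{Imp95}. We then select one such vote stably. For this we use a random threshold on the frequencies, as in~\cite{ILPS22}, and exponential perturbations of the losses, as in~\cite{KV05}. Newman's argument~\cite{New91} reduces the randomness to a short list of seeds. Related net arguments for finite total classes are discussed in~\cite{Zha26}. We give each threshold its own seed, so that the factor $M$ is paid only once.

\begin{lemma}\label{lem:boost}
If $\cL_\cD(\cH)\le1/2$, then there are $g_1,\dots,g_T\in G_\tau$ whose majority vote has loss at most $\cL_\cD(\cH)+3\delta$.
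\end{lemma}

\begin{proof}
Choose $c\in\cH$ with $\cL_\cD(c)<\cL_\cD(\cH)+\delta$, and a finite set $Z$ of examples consistent with $c$ such that $\cD(Z)\ge1-\cL_\cD(\cH)-\delta\ge\delta$. Let $\cQ$ be the set of distributions $Q$ on $Z$ with $Q\le\cD/\delta$ pointwise. This set is nonempty, compact, and convex.

Each $Q\in\cQ$ is realizable, so some $g$ with $\cL_Q(g)\le1/4$ is returned with probability at least $\rho$ under $Q^n$. Since $\cD^n\ge\delta^nQ^n$, this $g$ lies in $G_\tau$. By the minimax theorem, there is a distribution $\nu$ on $G_\tau$ with $\Ex_{\bm g\sim\nu}\cL_Q(\bm g)\le1/4$ for all $Q\in\cQ$.

Let $B\subseteq Z$ be the set of examples on which $\bm g\sim\nu$ errs with probability greater than $1/4$. We have $\cD(B)<\delta$, since otherwise $\cD$ conditioned on $B$ would belong to $\cQ$. By Hoeffding's inequality, the majority of $T$ independent draws from $\nu$ errs on each example in $Z\setminus B$ with probability at most $e^{-T/8}\le\delta$. Its expected loss is therefore at most $1-\cD(Z)+2\delta\le\cL_\cD(\cH)+3\delta$.
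\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}~(ii)]
As in~\cite{BGHH25}, we output each constant hypothesis with probability $1/3$, which handles all $\cD$ with $\cL_\cD(\cH)>1/2$. We describe the rule used with the remaining probability $1/3$, and consider only distributions with $\cL_\cD(\cH)\le1/2$. Set
\[
\Lambda\coloneqq\ln(4M^T),\qquad
\lambda\coloneqq\frac\delta\Lambda,\qquad
w\coloneqq\Bigl\lceil\frac{512\Lambda}{\lambda^2}\Bigr\rceil,\qquad
R\coloneqq16Mw,\qquad
t_r\coloneqq\frac\tau2+\frac{r\tau}{2R}\quad(r\in[R]).
\]
Then $\emptyset\ne G_\tau\subseteq G_{t_r}\subseteq G_{\tau/2}$ for every $r$. Call $r$ \emph{separated} if $|P(g)-t_r|\ge\tau/(4R)$ for all $g$. The open intervals of radius $\tau/(4R)$ around the $t_r$ are disjoint and lie above $\tau/2$. Hence all but at most $M$ indices are separated.

Fix a linear order on $\set{0,1}^X$. For a set $G=\set{g_1<\dots<g_k}$ with $1\le k\le M$ and a tuple $I\in[k]^T$, let $f_{G,I}$ be the majority vote of $g_{I_1},\dots,g_{I_T}$. Write $\cL_E$ for the empirical loss on a sample $E$, and call $E$ \emph{accurate} if
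\[
|\cL_E(f)-\cL_\cD(f)|\le\frac\lambda{32}\qquad\text{for every majority vote $f$ of a $T$-tuple from $G_{\tau/2}$}.
\]
By Hoeffding's inequality, a sample from $\cD^w$ is accurate with probability at least $1-2M^Te^{-\Lambda}=1/2$. For each $\cD$, fix one accurate sample $E(\cD)$ of size $w$.

A \emph{seed} is a vector $\xi\in[0,\infty)^{[M]^T}$. Given seeds $\xi^1,\dots,\xi^R$, define the \emph{score} of $I\in[\,|G_{t_r}|\,]^T$ at index $r$ to be
\[
\cL_{E(\cD)}(f_{G_{t_r},I})-\xi^r_I .
\]
Call $r$ \emph{decisive} if all entries of $\xi^r$ are at most $\delta$, and one tuple has a score at least $\lambda/4$ below that of every other tuple.

\begin{claim}\label{claim:seeds}
There are seeds $\xi^1,\dots,\xi^R$ such that, for every $\cD$ with $\cL_\cD(\cH)\le1/2$, more than $R/4$ indices are decisive.
\end{claim}

\begin{proof}
Draw all entries independently from the exponential distribution with mean $\lambda$. Fix $\cD$ and $r$. Some entry of $\bm\xi^r$ exceeds $\delta$ with probability at most $M^Te^{-\delta/\lambda}=1/4$. Moreover, for every real $u$,
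\[
\Pr[\bm\xi^r_I\ge u+\lambda/4]\ \ge\ e^{-1/4}\Pr[\bm\xi^r_I\ge u].
\]
Conditioning on the other entries, we see that the probability that $I$ has the least score by a margin of $\lambda/4$ is at least $e^{-1/4}$ times the probability that it has the least score. Summing over $I$, such a margin occurs with probability at least $e^{-1/4}\ge3/4$. Thus each $r$ is decisive with probability at least $1/2$, independently of the others. By Hoeffding's inequality, the probability that at most $R/4$ indices are decisive is at most $e^{-R/8}$.

This event depends on $\cD$ only through the following data, where $G_{\tau/2}=\set{g_1<\dots<g_k}$:
\begin{itemize}
\item the number $k\le M$;
\item for each $a\in[k]$, the number of indices $r$ with $g_a\in G_{t_r}$;
\item the $k\times w$ binary matrix that records the mistakes of each $g_a$ on $E(\cD)$.
\end{itemize}
Indeed, the sets $G_{t_r}$ are nested, and a majority vote errs exactly when most of its members err. The data take at most $M(R+1)^M2^{Mw}$ values. Since $w\ge512\ln(4M)$, we have $1+\ln(R+1)\le w$, so this number is less than $e^{2Mw}=e^{R/8}$. A union bound proves the claim.
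\end{proof}

Fix seeds as in Claim~\ref{claim:seeds}. The learning rule is the following.
\begin{enumerate}
\item Choose $r\in[R]$ uniformly.
\item Run $\cA$ on many independent samples of size $n$, and let $\widehat G$ be the set of hypotheses whose empirical frequency is at least $t_r$. Note that $|\widehat G|\le M$. If $\widehat G$ is empty, output anything.
\item Draw a fresh sample $E$ of size $w$, and output $f_{\widehat G,I}$ for a tuple $I$ minimizing $\cL_E(f_{\widehat G,I})-\xi^r_I$.
\end{enumerate}
In Step~2 we use enough runs that, with probability at least $1/2$, the frequency of every $g$ differs from $P(g)$ by less than $\tau/(4R)$. The number of runs can be chosen independently of $\cD$, by uniform convergence for the family of singletons (as in~\cite[Section 2]{BGHH25}).

Since $R/4>M$, every $\cD$ has an index $r$ that is both separated and decisive. Let $I^*$ be the tuple with the least score at $r$, and let $h\coloneqq f_{G_{t_r},I^*}$. With probability at least $1/(4R)$, the rule chooses this $r$, the frequency estimates succeed, and $E$ is accurate. In that case $\widehat G=G_{t_r}$, and each quantity in Step~3 is within $\lambda/16$ of the corresponding score. The output is therefore $h$. Comparing the score of $I^*$ with that of the vote in Lemma~\ref{lem:boost} gives
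\[
\cL_\cD(h)\le\cL_\cD(\cH)+3\delta+\delta+\frac\lambda{16}\le\cL_\cD(\cH)+\epsilon .
\]
We conclude that $\rho^1(\cH,\epsilon)\ge1/(12R)$. Finally, $R=O(\Lambda^3/(\rho\delta^{n+2}))$, and $\Lambda=O_{n,\rho}(\log^2(1/\epsilon))$ as $\epsilon\to0$.
\end{proof}

\section{Theorem~\ref{thm:gap}: Separations at constant accuracy}

Throughout this section, $q\coloneqq\lceil1/\gamma\rceil$, so that $3\le q\le2/\gamma$. The first part uses the class of Section~\ref{sec:main} with different parameters.

\begin{proof}[Proof of Theorem~\ref{thm:gap}~(i)]
Take $p=1-1/q$, $n=s=k$, and $m=\lceil e^{k/(3q)}\rceil$. For large $k$,
\[
(2mq)^k\Pr[\Bin(m,p^k)>k]\le(2qm^2p^k)^k\le\bigl(8qe^{-k/(3q)}\bigr)^k<1 .
\]
Thus~\eqref{eq:union} holds, and~\eqref{eq:noisy} gives $\rho^\gamma(\cH,\epsilon)\le1/m\le e^{-\gamma k/6}$.

Now apply Lemma~\ref{lem:decode} with $\beta=1/2$ and $N=4k$. If $\alpha\ge1/(2k)$, then $\beta\alpha\ge1/(4k)$. Otherwise, until $k$ distinct bases have appeared, each example has a new base with probability at least $1/2$. Markov's inequality for the waiting time gives $\pi\ge1/2$, and so $(1-\beta)\pi/s\ge1/(4k)$.
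\end{proof}

For total classes we start from the polytopes of Figiel, Lindenstrauss, and Milman~\cite{FLM77}, which have few vertices and few facets. Their incidence matrices are known to have list size quadratic in the logarithm of their size; see~\cite{Zha26} and the references there. Random matrices, in contrast, have logarithmic list size~\cite{BHH26}. We show that a slight random perturbation of the former behaves like the latter in the realizable case, while retaining its sphere under noise.

The \emph{junction} of a nonempty set of concepts is the partial function that equals their common value wherever they all agree, and is undefined elsewhere. Junctions are ordered by extension.

\begin{theorem}[\cite{BHH26}]\label{thm:height}
Let $\cH$ be a class on a finite domain. If every strict chain of junctions of $\cH$ has at most $L$ members, then $\cH$ is $L$-list replicable in the realizable case at every positive error. In particular, $\rho^0(\cH,\epsilon)\ge1/L$ for all $\epsilon>0$.
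\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}~(ii)]
Let $K_0=[-1,1]$ and $K_{a+1}=(K_a\times K_a)\oplus(K_a\times K_a)$, where $\oplus$ denotes the convex hull of two polytopes placed in complementary coordinate subspaces. If $K_a$ has $u$ vertices and $u'$ facets, then $K_{a+1}$ has $2u^2$ vertices and $(2u')^2$ facets. By induction, $K_a$ is origin-symmetric, has dimension $4^a$, and satisfies $4\max\set{u,u'}\le8^{2^a}$. Take $2^a=k$ and $K\coloneqq K_a$, and let $V$ be the vertex set of $K$.

The domain is $V\times[q]$. For every facet $F$ and vertex $v$, choose $\bm j_{F,v}\in[q]$ independently and uniformly. Define $c_F(v,j)$ to be the indicator of $v\in F$, flipped when $j=\bm j_{F,v}$. Let $\cH$ consist of the total concepts $c_F$.

Triangulate $\partial K$ without new vertices, and let $\mu_\theta$ be the distribution on $V$ given by the barycentric coordinates of $\theta\in\partial K$. To sample from $\cD_\theta$, choose $\bm j\in[q]$ uniformly. With probability $1/2$ return $((\bm v,\bm j),1)$ for $\bm v\sim\mu_\theta$, and otherwise return $((\bm v,\bm j),0)$ for $\bm v\sim\mu_{-\theta}$. This is a $(k^2-1)$-sphere of distributions. If $\theta\in F$, then $\mu_\theta$ is supported on $F$, and $\mu_{-\theta}$ is supported on the disjoint facet $-F$. Hence $\cL_{\cD_\theta}(c_F)=1/q\le\gamma$ for every outcome of the flips, and Lemma~\ref{lem:sphere} gives $\rho^\gamma(\cH,\epsilon)\le2/k^2$.

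We now fix a good outcome. A given example is consistent with $c_F$ with probability at most $1-1/q$, and these events are independent for distinct pairs $(F,v)$. Therefore the probability that some $t$ facets are all consistent with some $t$ examples over distinct vertices is at most
\[
\bigl(8^k\cdot2q\,8^k\bigr)^t\,e^{-t^2/q}.
\]
This is less than $1$ for $t\coloneqq\lfloor q\ln(2q\,64^k)\rfloor+1=O_\gamma(k)$. Fix flips for which no such configuration exists.

Any $qt$ points of the domain involve at least $t$ vertices, so a junction defined on at least $qt$ points is extended by fewer than $t$ concepts. Along a strictly increasing chain of junctions, the domain of definition strictly grows. The set of extending concepts strictly shrinks, because every junction equals the junction of all the concepts extending it. A chain thus has at most $qt$ members defined on fewer than $qt$ points, and fewer than $t$ other members. Theorem~\ref{thm:height} gives $\rho^0(\cH,\epsilon)\ge1/(qt+t)=\Omega_\gamma(1/k)$.
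\end{proof}

\begin{thebibliography}{AHHM21}

\bibitem[AHHM21]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran, \emph{A theory of PAC learnability of partial concept classes}, FOCS, 2021.

\bibitem[BGH$^+$23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell, \emph{Stability is stable: Connections between replicability, privacy, and adaptive generalization}, STOC, 2023.

\bibitem[BGHH25]{BGHH25}
A.~Blondal, S.~Gao, H.~Hatami, and P.~Hatami, \emph{Stability and list-replicability for agnostic learners}, arXiv:2501.05333, 2025.

\bibitem[BHH$^+$25]{BHH25}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak, \emph{Borsuk--Ulam and replicable learning of large-margin halfspaces}, arXiv:2503.15294, 2025.

\bibitem[BHH$^+$26]{BHH26}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak, \emph{Sign-rank, index, and list replicability: Connections and separations}, arXiv:2606.18236, 2026.

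\bibitem[BLM20]{BLM20}
M.~Bun, R.~Livni, and S.~Moran, \emph{An equivalence between private classification and online prediction}, FOCS, 2020.

\bibitem[CCMY24]{CCMY24}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff, \emph{Local Borsuk--Ulam, stability, and replicability}, STOC, 2024; arXiv:2311.01599.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff, \emph{Stability and replicability in learning}, FOCS, 2023; arXiv:2304.03757.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran, \emph{List and certificate complexities in replicable learning}, arXiv:2304.02240, 2023.

\bibitem[FLM77]{FLM77}
T.~Figiel, J.~Lindenstrauss, and V.~D. Milman, \emph{The dimension of almost spherical sections of convex bodies}, Acta Math. \textbf{139} (1977), 53--94.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran, \emph{The role of randomness in stability}, arXiv:2502.08007, 2025.

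\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, \emph{Reproducibility in learning}, STOC, 2022.

\bibitem[Imp95]{Imp95}
R.~Impagliazzo, \emph{Hard-core distributions for somewhat hard problems}, FOCS, 1995.

\bibitem[KV05]{KV05}
A.~Kalai and S.~Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. \textbf{71} (2005), 291--307.

\bibitem[New91]{New91}
I.~Newman, \emph{Private vs.\ common random bits in communication complexity}, Inform. Process. Lett. \textbf{39} (1991), 67--71.

\bibitem[Ost65]{Ost65}
P.~A. Ostrand, \emph{Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc. \textbf{71} (1965), 619--622.

\bibitem[Pab24]{Pab24}
C.~Pabbaraju, \emph{Multiclass learnability does not imply sample compression}, ALT, 2024.

\bibitem[Zha26]{Zha26}
G.~Zhang, \emph{Sharp logarithmic-product bounds for list replicability of sign matrices}, arXiv:2611.10408, 2026.

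\end{thebibliography}

\end{document}
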